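# Worst-case absolute loss for norms with the Perceptron mistake bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regret of an online algorithm is its absolute loss minus that of the best comparison vector. For linear prediction in any norm, $O(\sqrt l)$ regret over $l$ trials yields the Perceptron's mistake bound of $O(1/\delta^2)$ at separation $\delta$. This paper shows that the converse is false and determines how badly it can fail. For every $\varepsilon>0$, a norm is constructed that admits $O(1/\delta^2)$ mistakes at every separation, yet forces regret $\Omega(\sqrt l\,(\ln l)^{1-\varepsilon})$ on every algorithm. The exponent is best possible, because known chaining results give $O(\sqrt l\ln l)$. In the same norm, an algorithm with tolerance $\tau$ has additional loss $\Omega(\tau^{-1}\ln^{2-2\varepsilon}(1/\tau))$, compared with the Perceptron's $O(\tau^{-1})$.

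*Keywords:* Absolute loss bounds; Mistake bounds; Sequential fat-shattering dimension; Normed spaces

## 1. Introduction

An online linear learner is usually analyzed with one norm on the comparison vectors and the dual norm on the examples. The Perceptron algorithm uses the two-norm for both. The Exponentiated Update algorithm uses the one-norm and the infinity-norm.

Bylander [6] proved $O(\sqrt l)$ bounds on the additional absolute loss of these two algorithms. By applying them to the subsequence of mistakes, he recovered the known $O(1/\delta^2)$ mistake bounds. This reduction works for every norm, and in his two cases it loses nothing. Is that always so? That is, must a norm with the Perceptron's mistake bound also have the Perceptron's absolute loss bound?

This paper shows that it need not. For each $p\in(1,3/2]$, a normed space is constructed in which

$$
\mathrm{Mistakes}(\delta)\le \frac{C}{(p-1)\delta^2}
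\qquad\text{and}\qquad
\mathrm{Regret}(l)\ge \frac{c\sqrt l\,(\ln l)^{1/p}}{(\ln\ln l)^2}
$$

for all $\delta\in(0,1]$ and all sufficiently large $l$. Throughout, $c$ and $C$ denote positive absolute constants. The lower bound covers all algorithms, whether or not they predict with a weight vector. For any given $l$, a finite-dimensional part of the space suffices.

The closest previous results are upper bounds. Rakhlin, Sridharan and Tewari [11] bound regret using the sequential fat-shattering dimension, and Block, Dagan and Rakhlin [3] sharpen their bound. For a mistake bound $O(\delta^{-q})$ with $q>2$, the sharpened bound gives an exact converse to Bylander's reduction. For $q=2$, it leaves a factor of $\ln l$. The present results show that this factor is necessary even for norms, up to a power of $\ln\ln l$.

The batch counterpart is the relation between type and infratype. Talagrand [14,15] proved that these agree for exponents below 2 and differ at 2; Mendelson and Vershynin [10] give a quantitative comparison. Those results concern fixed sets of vectors and do not supply online mistake bounds. No earlier norm with $O(1/\delta^2)$ mistakes and regret exceeding $O(\sqrt l)$ is known to the author.

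The analysis borrows several tools. Norms indexed by trees go back to James [8], and iterated $\ell_p$ sums were used by Bourgain [5] to construct martingale counterexamples. The classification algorithm combines a generalized Perceptron [7,12] with Weighted Majority [9]. Its experts guess side information, as in [2], and coordinates are numbered as they appear, as in [4]. The new ingredients are the norm itself and the estimate in Lemma 4.

## 2. Preliminaries

Comparison vectors $u$ lie in the unit ball of a separable normed space. Examples $x$ range over the *entire* dual unit ball, $\|x\|_*\le1$. Following [6], a *trial* consists of an example and an outcome interval. The absolute loss of a prediction is its distance from the interval, and $u$ predicts $u\cdot x$. Define

$$
\mathrm{Regret}(l)=\inf_{\mathcal A}\ \sup_{S,\ \|u\|\le1}\big(\text{Abs-Loss}(\mathcal A,S)-\text{Abs-Loss}(u,S)\big),
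$$

where $\mathcal A$ ranges over deterministic online algorithms and $S$ over sequences of $l$ trials. Randomization does not help because the loss is convex.

In a *classification trial*, the algorithm receives an example $x_t$ and a threshold $\theta_t$, and predicts a label $y_t\in\{-1,1\}$. A sequence has *separation* $\delta$ if some $u$ with $\|u\|\le1$ satisfies $y_t(u\cdot x_t-\theta_t)\ge\delta$ for all $t$. Let $\mathrm{Mistakes}(\delta)$ be the best deterministic mistake bound for such sequences. An upper bound on it applies in particular when all thresholds are 0.

Let $m(\delta)$ be the least $m$ with $\mathrm{Regret}(m)<m\delta$. In this notation, Bylander's reduction [6, Observation 4] gives

$$
\mathrm{Mistakes}(\delta)<m(\delta). \tag{1}
$$

To see this, use the outcome intervals $[\theta_t+\delta,\infty)$ and $(-\infty,\theta_t-\delta]$, and retain only misclassified trials. Each retained trial costs the algorithm at least $\delta$ and costs $u$ nothing.

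Fix $p\in(1,3/2]$. Call a seminorm *$p$-iterated* if it is obtained from absolute values of linear functionals by repeatedly taking weighted $\ell_p$ sums and weighted $\ell_2$ sums. The following standard estimate is proved in Appendix A.

**Lemma 1.** *Let $F$ be the norm of an $\ell_2$ sum of countably many finite-dimensional spaces with $p$-iterated norms. Let $g_1,\dots,g_k$ be linear functionals with $|g_i(h)|\le G\,F(h)$. For $\eta>0$, let $h_i$ maximize $\eta\sum_{s<i}g_s(h)-F(h)^2/2$. Then for every $h$,*

$$
\sum_{i=1}^k g_i(h-h_i)\le \frac{F(h)^2}{2\eta}+\frac{\eta kG^2}{p-1}.
$$

## 3. Absolute loss bounds

The known upper bound is recalled first. The norm is then defined, and its regret is bounded from below.

### 3.1. Upper bound for every norm

**Theorem 2** (from [3,11]). *Suppose $\mathrm{Mistakes}(\delta)\le K/\delta^2$ for all $\delta\in(0,1]$, where $K\ge1$. Then $\mathrm{Regret}(l)\le C\sqrt{Kl}\,\ln l$ for $l\ge2$.*

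**Proof.** For convex 1-Lipschitz losses, the regret is at most twice the unnormalized sequential Rademacher complexity [11]. By [3, Corollary 10 and Proposition 15], this complexity is at most

$$
C\Big(\alpha l+\sqrt l\int_{c\alpha}^1\sqrt{\mathrm{fat}_\delta}\,d\delta\Big)
$$

for every $\alpha\in(0,1)$. Here $\mathrm{fat}_\delta$ is the sequential fat-shattering dimension of the functions $x\mapsto(1+u\cdot x)/2$. A shattered tree forces a mistake at every depth, so $\mathrm{fat}_\delta\le\mathrm{Mistakes}(\delta)$. Take $\alpha=1/\sqrt l$. □

### 3.2. Definition of the norm

Let $J\ge256$ be a power of two, and put

$$
Q=\log_2J,\qquad R=J^9,\qquad L=R^5,\qquad T=R^{J+1}.
$$

A *path* is an element $\omega=(\omega_0,\dots,\omega_{2T-1})$ of $\Omega=\{-1,1\}^{2T}$. A *node of depth $t$* is the set of paths with prescribed first $t$ bits. Comparison vectors belong to $\mathbb R^\Omega$. Write $u(A)=\sum_{\omega\in A}u_\omega$, and let $\mathbf 1_\omega$ be the coordinate vector of $\omega$.

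For $j=1,\dots,J$, divide the integers in $[0,T)$ into $R^j$ consecutive *blocks of level $j$*, each of length $b_j=T/R^j$. For a block $B=[t,t+b)$, let $\sigma_B(\omega)$ be the sign of $\omega_t+\dots+\omega_{t+b/2-1}$, with $\operatorname{sign}0=1$. The *cells* of $B$ are the sets

$$
A(B,\nu,\sigma)=\{\omega\in\nu:\sigma_B(\omega)=\sigma\},
$$

where $\nu$ is a node of depth $t$ and $\sigma=\pm1$. They partition $\Omega$, and each is a union of nodes of depth $t+b/2$.

The *feature vector* $w=w(u)$ has one coordinate for each cell:

$$
w_A=R^{-j/2}u(A)\qquad\text{for a cell $A$ of level $j$}.
$$

Its restriction to the cells of $B$ is denoted by $w_B$.

*A norm on feature vectors.* Starting at level $J$, define

$$
Z_B(v)=\Big(\|v_B\|_2^p+\Big(\sum_{B'}Z_{B'}(v)^2\Big)^{p/2}\Big)^{1/p},
\qquad
Z(v)^2=\sum_{B\text{ of level }1}Z_B(v)^2,
$$

where $B'$ ranges over the next-level blocks inside $B$. The norm $Z$ is nondecreasing in each $|v_A|$. It also has the following properties.

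- **(Z1)** If the blocks with $v_B\ne0$ are pairwise disjoint, then $Z(v)=\|v\|_2$.
- **(Z2)** For every $v$, $Z(v)\le\sqrt J\,\|v\|_2$.
- **(Z3)** If $B_1\supset\dots\supset B_J$ have levels $1,\dots,J$, then $\sum_j\|v_{B_j}\|_2^p\le Z(v)^p$.

Properties (Z1) and (Z3) follow by induction on the level. Property (Z2) follows by applying (Z1) to each level and using the triangle inequality.

*Three seminorms on comparison vectors.* Let $e_t(u)=\sum_\nu u(\nu)^2$, summed over the nodes of depth $t$. The first two seminorms are

$$
H(u)^2=\frac1T\sum_{t=1}^{2T}e_t(u),
\qquad
Y(u)^2=\frac1J\sum_B\|w_B\|_p^2 .
$$

For the third, fix a level $j$ and write $b=b_j$. Choose independently and uniformly:

- a residue $\rho\in\{0,\dots,R-1\}$;
- an integer *lag* $s\in[b/2,Rb)$;
- a color $\chi(\nu)\in\{-1,1\}$ for every node $\nu$.

Select the $R^{j-1}$ blocks $[t,t+b)$ with $t\equiv\rho b\pmod{Rb}$. Cut each cell $A$ of a selected block into two *halves* $A^+$ and $A^-$, according to the colors of its nodes of depth $t+s$. A half may be empty.

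Because $s<Rb$, each cell of the next selected block lies in exactly one of these halves. Make that half the parent of both halves of the cell. This defines a forest. Put

$$
\Lambda(D)=\Big(u(D)^2+\Big(\sum_{D'\text{ child of }D}\Lambda(D')^p\Big)^{2/p}\Big)^{1/2},
\qquad
\Lambda_j(u)^p=\sum_{D\text{ root}}\Lambda(D)^p .
$$

By induction, every family $\mathcal D$ of pairwise incomparable halves satisfies

$$
\sum_{D\in\mathcal D}|u(D)|^p\le\Lambda_j(u)^p. \tag{2}
$$

Now define

$$
V(u)^2=\frac1J\sum_{j=1}^JR^{1-j}\,\mathbb E\,\Lambda_j(u)^2,
\qquad
N(u)^2=H(u)^2+Y(u)^2+V(u)^2 .
$$

Both $N$ and $Z$ are $p$-iterated norms. Since $p\le2$, the definition of $Y$ gives

$$
\|w(u)\|_2^2\le J\,N(u)^2. \tag{3}
$$

*The comparison norm.* Set

$$
\|u\|_J=Q\,N(u)+\min_v\big(Z(v)+L\|w(u)-v\|_\infty\big). \tag{4}
$$

Let $\mathcal U_p$ be the $\ell_2$ sum of these spaces over $J=256,512,1024,\dots$. Its dual is the $\ell_2$ sum of their duals.

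### 3.3. Lower bound for this norm

**Theorem 3.** *If $l\ge J^{9(J+1)}$, then the norm (4) satisfies*

$$
\mathrm{Regret}(l)\ge\frac{J^{1/p}\sqrt l}{60\log_2J}.
$$

*Consequently, there is an absolute constant $l_0$ such that, in $\mathcal U_p$ and for all $l\ge l_0$,*

$$
\mathrm{Regret}(l)\ge\frac{c\sqrt l\,(\ln l)^{1/p}}{(\ln\ln l)^2}.
$$

**Proof.** For $u=\mathbf 1_\omega$, the definitions give $H^2=2$, $Y^2=1$ and $\Lambda_j^2=R^{j-1}$. Hence $N(u)=2$.

In (4), let $v$ consist of the first nine levels of $w(u)$. Each level has two-norm 1, so $Z(v)\le9$. The other features are at most $R^{-5}=1/L$. Therefore

$$
\|\mathbf 1_\omega\|_J\le2Q+10\le4Q.
$$

Let $k$ be the largest odd integer with $kT\le l$, so that $kT\ge l/3$. Give all $l$ trials independent uniform labels. Use the outcome $[1,\infty)$ for label $1$ and $(-\infty,-1]$ for label $-1$. Every algorithm has expected loss at least $l$. A vector in the unit ball has loss $1-y\,u\cdot x$ on a trial with example $x$ and label $y$.

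The first $kT$ trials form stages $t=0,\dots,T-1$. Stage $t$ repeats one example $x_t$ for $k$ trials, and $\omega_t$ is its majority label. The remaining bits of $\omega$ are 1, and the remaining trials use the zero example.

To define $x_t$, let $B_j$ be the level-$j$ block containing $t$. Let $\nu_j$ be the node that contains $\omega$ and whose depth is the starting time of $B_j$. These nodes depend only on earlier stages. Define $x_t$ by

$$
u\cdot x_t=\frac{J^{1/p-1}}2\sum_{j=1}^J\big(w_{A(B_j,\nu_j,1)}-w_{A(B_j,\nu_j,-1)}\big).
$$

As a functional of $w$, the right side is bounded in absolute value by $Z(w)$, by (Z3) and Hölder's inequality. It is also bounded by $L\|w\|_\infty$. Thus $\|x_t\|_*\le1$. Moreover,

$$
\sum_{t<T}\omega_t\,\mathbf 1_\omega\cdot x_t
=\frac{J^{1/p-1}}2\sum_{j=1}^JR^{-j/2}\sum_{B\text{ of level }j}\sigma_B(\omega)\sum_{t\in B}\omega_t .
$$

A sum of $n$ independent uniform signs has expected magnitude at least $\sqrt{n/3}$. The second half of $B$ is independent of $\sigma_B$, so $\mathbb E[\sigma_B\sum_{t\in B}\omega_t]\ge\sqrt{b_j/6}$. The last display therefore has expectation at least $\frac12J^{1/p}\sqrt{T/6}$.

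The labels of stage $t$ sum to $\omega_t$ times a magnitude that is independent of $\omega$ and has mean at least $\sqrt{k/3}$. Hence the expected regret against $\mathbf 1_\omega/(4Q)$ is at least

$$
\frac{J^{1/p}}{8Q}\sqrt{\frac{kT}{18}}\ge\frac{J^{1/p}\sqrt l}{60Q}.
$$

For $\mathcal U_p$, use the largest summand with $J^{9(J+1)}\le l$. It satisfies $c\ln l/\ln\ln l\le J\le\ln l$. □

### 3.4. Discussion

The lower bound adds equal contributions from $J$ levels, whose features have very different magnitudes. Producing such a sum is easy. The difficulty is to prevent the other examples in the dual ball from turning it into many mistakes at one separation.

Informally, an adversary could do this if many levels contributed features of the *same* magnitude at the same time. The norm $N$ prevents it. Mass that disperses quickly along the tree is charged by $V$, mass that stays together is charged by $H$, and mass spread over many cells of a block is charged by $Y$.

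## 4. Mistake bounds

### 4.1. Bounds for the features

The main estimate says that the features of any one small magnitude have bounded $Z$-norm, however many levels they occupy.

**Lemma 4.** *Let $N(u)\le1$ and $0<a\le J/L$. Let $w^a$ be the restriction of $w(u)$ to the cells with $a<|w_A|\le2a$. Then $Z(w^a)\le10$.*

**Proof.** Call these cells *active*. They are removed in four groups.

*Cells in crowded blocks.* Call a block crowded if it has $n>J^6$ active cells. For such a block,

$$
\|w_B\|_p^2\ge a^2n^{4/3}\ge a^2nJ^2,
$$

so $\|w^a_B\|_2^2\le4\|w_B\|_p^2/J^2$. Since $Y(u)\le1$, this group has squared two-norm at most $4/J$. By (Z2), its $Z$-norm is at most 2.

*Cells whose mass disperses.* Call a cell $A$ of $[t,t+b)$ *persistent* if

$$
\sum_{\nu\subseteq A,\ \nu\text{ of depth }t+s}u(\nu)^2\ge\frac{u(A)^2}8 \tag{5}
$$

for all but at most $b/4$ of the lags $s\in[b/2,Rb)$.

Fix a level $j$, and consider the random forest defining $\Lambda_j$. Say that an active cell $A$ *splits* if its block is selected and both $|u(A^+)|$ and $|u(A^-)|$ are at least $|u(A)|/4$. The masses of the halves are

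$$
u(A^\pm)=\tfrac12\Big(u(A)\pm\sum_\nu\chi(\nu)u(\nu)\Big),
$$

with $\nu$ ranging as in (5). If (5) fails for the chosen lag, Chebyshev's inequality shows that the signed sum has magnitude at most $|u(A)|/2$ with probability at least $1/2$. So an active cell that is not persistent splits with probability at least

$$
\frac1R\cdot\frac1{4R}\cdot\frac12=\frac1{8R^2}.
$$

Suppose $k$ cells split, and consider the family of their $2k$ halves. A member with a descendant in the family is the nearest ancestor, within the family, of the two halves of some split cell. Each split cell has at most one such ancestor. Thus at least $k$ members have no descendant in the family, and these are pairwise incomparable. By (2),

$$
k\,(aR^{j/2}/4)^p\le\Lambda_j(u)^p .
$$

Since $V(u)\le1$, Jensen's inequality gives $\mathbb E\Lambda_j^p\le(JR^j)^{p/2}$. The number of active nonpersistent cells of level $j$ is therefore at most

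$$
8R^2(4\sqrt J/a)^p\le64R^2Ja^{-3/2}.
$$

Over all levels, their squared two-norm is at most $256R^2J^2\sqrt a$. Because $a\le J^{-44}$, this is at most $256/J^2\le1/J$. By (Z2), this group has $Z$-norm at most 1.

Let $w'$ be what remains of $w^a$. Its cells are persistent, and it has at most $J^6$ of them in any block. *Mark* the blocks with $w'_B\ne0$.

*Cells in minimal marked blocks.* Let $B=[t,t+b)$ be marked. Each of its remaining cells satisfies (5) for at least $b/4$ lags in $[b/2,b)$. Since $u(A)^2=(T/b)w_A^2$ and the cells are disjoint,

$$
\sum_{b/2\le s<b}e_{t+s}(u)\ge\frac T{32}\|w'_B\|_2^2 .
$$

The marked blocks that are minimal under inclusion are pairwise disjoint. By (Z1) and $H(u)\le1$, this group has $Z$-norm at most $\sqrt{32}$.

*Cells in the other marked blocks.* A persistent cell satisfies (5) for at least $Rb/2$ lags. So every marked block $[t,t+b)$ has

$$
\sum_{b/2\le s<Rb}e_{t+s}(u)\ge\frac{RTa^2}{16}. \tag{6}
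$$

A nonminimal marked block $[t',t'+b')$ contains a marked block with $Rb\le b'$. For that smaller block, all depths in (6) lie in $[t',t'+2b')$.

Within one level, these doubled intervals cover each depth at most twice. Since $\sum_{t=1}^{2T}e_t(u)\le T$, each level has at most $32/(Ra^2)$ nonminimal marked blocks. The squared two-norm of this group is thus at most

$$
J\cdot\frac{32}{Ra^2}\cdot4a^2J^6=\frac{128}{J^2}\le\frac1J,
$$

and its $Z$-norm is at most 1.

Adding the four groups gives $Z(w^a)\le2+1+\sqrt{32}+1<10$. □

At a given separation, only $O(Q)$ magnitudes need this estimate. The other features are negligible, controlled directly by (4), or few enough to be guessed.

**Lemma 5.** *Let $\|u\|_J\le1$ and $0<\delta\le1$. Then $w(u)=v+\delta z+r$, where $z$ is an integer vector and*

$$
Z(v)\le912\|u\|_J+\frac JL,
\qquad
\|z\|_1\le\frac J{L\delta^2},
\qquad
\|r\|_\infty\le\frac{\delta\|u\|_J}{2L}.
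$$

**Proof.** Assume $u\ne0$. Put $\bar u=u/\|u\|_J$ and $\bar w=w(\bar u)$. Assign each cell to the first of the following classes that applies.

(i) $|\bar w_A|>2/L$. By (4), some $v^0$ has $Z(v^0)\le1$ and $\|\bar w-v^0\|_\infty\le1/L$. On this class, $|\bar w_A|\le2|v^0_A|$. So the class has $Z$-norm at most 2.

(ii) $|\bar w_A|\le\delta/(2L)$.

(iii) $|\bar w_A|\le\delta L$. This class is covered by at most $\log_2(2L^2)\le91Q$ ranges $(a,2a]$ with $a<2/L$. Since $N(Q\bar u)\le1$ and $Qa\le J/L$, Lemma 4 applied to $Q\bar u$ bounds the $Z$-norm of each range by $10/Q$. So the class has $Z$-norm at most 910.

(iv) $|\bar w_A|>\delta L$. By (3), this class has at most $J/(\delta L)^2$ cells and one-norm at most $J/(\delta L)$.

Now multiply by $\|u\|_J$. Let $r$ be class (ii). Round class (iv) toward zero to multiples of $\delta$, and call the result $\delta z$. The rounding error has two-norm at most $\sqrt J/L$, and hence $Z$-norm at most $J/L$. Let $v$ be this error plus classes (i) and (iii). □

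### 4.2. The classification algorithm

Subscripts $J$ now indicate the summand of $\mathcal U_p$. For an example $x_t$, let $\alpha_{t,J}$ be the dual norm of its $J$th component, so that $\sum_J\alpha_{t,J}^2\le1$.

Apply the Hahn–Banach theorem on the graph $\{(u,w(u))\}$, using (4). It gives vectors $x'_{t,J}$ and $\xi_{t,J}$ such that, for all $u$ and $v$ in that summand,

$$
u\cdot x_{t,J}=u\cdot x'_{t,J}+w(u)\cdot\xi_{t,J},
$$

$$
|u\cdot x'_{t,J}|\le\alpha_{t,J}Q_JN_J(u),\qquad
|v\cdot\xi_{t,J}|\le\alpha_{t,J}Z_J(v),\qquad
\|\xi_{t,J}\|_1\le\alpha_{t,J}L_J .
$$

Fix one such choice for every example. For sequences of pairs $h=(u_J,v_J)_J$, define

$$
F(h)^2=\sum_J\big(Q_J^2N_J(u_J)^2+Z_J(v_J)^2\big),
\qquad
f_t(h)=\sum_J\big(u_J\cdot x'_{t,J}+v_J\cdot\xi_{t,J}\big).
$$

Lemma 1 applies to $F$, and $|f_t(h)|\le\sqrt2\,F(h)$.

Consider a sequence of $m$ trials. A cell $A$ of summand $J$ is *listed at trial $t$* if $\sum_{s\le t}|\xi_{s,J,A}|\ge1$. At most $mL_J$ cells of that summand are ever listed. Number them in order of listing, breaking ties by a fixed rule, and write $i(A)$ for the number of $A$.

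Each expert in Fig. 1 guesses the integer vectors of Lemma 5 on the listed cells.

> **Algorithm Expert$(\zeta)$**
>
> **Parameters:** For each $J$, a vector $\zeta_J\in\mathbb Z^{mL_J}$ with $\|\zeta_J\|_1\le J/(L_J\delta^2)$.
>
> **Initialization:** Set the linear functional $g$ to 0, and set $\eta=(p-1)\delta/8$.
>
> **Prediction:** Let $h$ maximize $\eta g(h)-F(h)^2/2$. Compute
> $$o_t=\delta\sum_J\ \sum_{A\text{ listed at trial }t}\zeta_{J,i(A)}\,\xi_{t,J,A},$$
> and predict the sign of $f_t(h)+o_t-\theta_t$.
>
> **Update:** After a mistake, add $y_tf_t$ to $g$.

*Fig. 1. One expert for $m$ trials with separation $\delta$.*

**Theorem 6.** *In $\mathcal U_p$, and in each of its summands, every $\delta\in(0,1]$ satisfies*

$$
\mathrm{Mistakes}(\delta)\le\frac{10^8}{(p-1)\delta^2}.
$$

**Proof.** Let $m=\lceil8\cdot10^7/((p-1)\delta^2)\rceil$. Consider $m$ trials on which $u$ achieves separation $\delta$.

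First, one expert makes at most $m/4$ mistakes. Apply Lemma 5 to every component of $u$, and put $h^*=(u_J,v_J)_J$. Then $F(h^*)^2\le1+913^2<10^6$. The remainders satisfy

$$
\sum_J|r_J\cdot\xi_{t,J}|\le\frac\delta2\sum_J\|u_J\|_J\,\alpha_{t,J}\le\frac\delta2 .
$$

Take the expert with $\zeta_{J,i(A)}=z_{J,A}$ for every cell that is eventually listed, and with zeros elsewhere. Let

$$
E_t=\Big|\delta\sum_Jz_J\cdot\xi_{t,J}-o_t\Big|.
$$

Only unlisted cells contribute to $E_t$. Over the trials at which a cell is unlisted, the magnitudes of its coefficients sum to less than 1. Hence

$$
\sum_tE_t\le\delta\sum_J\|z_J\|_1\le\frac1\delta .
$$

On every trial, $y_t(f_t(h^*)+o_t-\theta_t)\ge\delta/2-E_t$. When the expert errs using $h$, it follows that $y_tf_t(h^*-h)\ge\delta/2-E_t$. If it errs $k$ times, Lemma 1 gives

$$
\frac{k\delta}2-\frac1\delta\le\frac{4\cdot10^6}{(p-1)\delta}+\frac{k\delta}4 .
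$$

Thus $k\le2\cdot10^7/((p-1)\delta^2)\le m/4$.

Next, there are few experts. For $0<\lambda\le1/2$,

$$
\sum_{\zeta\in\mathbb Z^d}\lambda^{\|\zeta\|_1}=\Big(\frac{1+\lambda}{1-\lambda}\Big)^d\le e^{3\lambda d}.
$$

Use $d=mL_J$ and $\lambda=L_J^{-2}$ for each $J$. Since $m\ge1/\delta^2$ and $L_J=J^{45}$, the number $n$ of experts satisfies

$$
\ln n\le\sum_J\Big(\frac{2J\ln L_J}{L_J\delta^2}+\frac{3m}{L_J}\Big)\le\frac m{100}.
$$

Weighted Majority with update factor $1/2$ makes at most $(k+\log_2n)/\log_2(4/3)$ mistakes when one of its $n$ experts makes $k$ [9]. This is at most $3k+4\ln n<m$. So the combined algorithm cannot err on every trial of a sequence of length $m$ with separation $\delta$.

On a sequence of arbitrary length, run the combined algorithm, but restore its entire previous state after each correct prediction. If it made $m$ mistakes, those trials would form a sequence of the kind just excluded. □

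### 4.3. Discussion

Theorems 3 and 6 answer the question of the introduction.

**Corollary 7.** *For every $\varepsilon\in(0,1)$, there is a normed space with $\mathrm{Mistakes}(\delta)\le C/(\varepsilon\delta^2)$ for all $\delta\in(0,1]$ and $\mathrm{Regret}(l)\ge\sqrt l\,(\ln l)^{1-\varepsilon}$ for all sufficiently large $l$.*

*Moreover, for every sufficiently large $l$, there are a finite-dimensional norm and a number $K$ that satisfy the hypothesis of Theorem 2 and have*

$$
\mathrm{Regret}(l)\ge\frac{c\sqrt{Kl}\,\ln l}{(\ln\ln l)^{5/2}}.
$$

**Proof.** For the first statement, take $p=1+\varepsilon/2$. For the second, take $p=1+1/\ln\ln l$, $K=10^8\ln\ln l$, and the summand used in Theorem 3. Then $(\ln l)^{1/p}\ge(\ln l)/e$. □

A bounded, strongly convex regularizer on the unit ball gives $O(\sqrt l)$ regret [12,13]. The space $\mathcal U_p$ therefore has no such regularizer, although it has the mistake bound that one would provide.

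## 5. Toleranced absolute loss

With tolerance $\tau$, a loss of $d$ on a trial is reduced to $\max(d-\tau,0)$ for the algorithm, but not for the comparison vector. Let $\mathrm{Excess}(\tau)$ be the minimax additional loss in this setting, over sequences of all lengths. Bylander [6, Theorems 8 and 9] obtains $O(1/\tau)$ for both of his algorithms. The Perceptron's mistake bound alone guarantees this only up to a squared logarithm.

**Theorem 8.** *For every norm and every $\tau\in(0,1]$, $\mathrm{Excess}(\tau)\le\tau\,m(\tau)$. Under the hypothesis of Theorem 2, this is at most $CK\tau^{-1}\ln^2(2K/\tau)$. In $\mathcal U_p$, for all sufficiently small $\tau$,*

$$
\mathrm{Excess}(\tau)\ge\frac{c\,(\ln(1/\tau))^{2/p}}{\tau\,(\ln\ln(1/\tau))^4}.
$$

**Proof.** Let $m=m(\tau)$, and take an algorithm with regret at most $m\tau$ over $m$ trials. The same bound holds for shorter sequences, which can be padded with the outcome $\mathbb R$.

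Retain a trial only if its absolute loss exceeds $\tau$, and restart after every $m$ retained trials. Discarded trials have zero toleranced loss. In a completed run, the tolerance removes $m\tau$ and so cancels the regret. The last run contributes at most $m\tau$. Theorem 2 gives $m(\tau)\le CK\tau^{-2}\ln^2(2K/\tau)$.

For the lower bound, write Theorem 3 as $\mathrm{Regret}(l)\ge\phi(l)\sqrt l$, where $\phi$ is eventually increasing and tends to infinity. Put $\beta=\phi(1/\tau)$ and $l=\lfloor(\beta/(2\tau))^2\rfloor$. For small $\tau$, this choice has $l\ge1/\tau$ and $\sqrt l\ge\beta/(4\tau)$. The tolerance removes at most $\tau l$, so

$$
\mathrm{Excess}(\tau)\ge\beta\sqrt l-\tau l\ge\frac{\beta\sqrt l}2\ge\frac{\beta^2}{8\tau}.\qquad\square
$$

The theorem also measures the loss in reduction (1). In $\mathcal U_p$, the true mistake bound is $O(\delta^{-2})$, whereas

$$
m(\delta)\ge\frac{\mathrm{Excess}(\delta)}{\delta}\ge\delta^{-2}\,(\ln(1/\delta))^{2/p-o(1)}.
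$$

Thus, even with an optimal regret bound, the reduction can overestimate the number of mistakes by nearly $\ln^2(1/\delta)$.

## 6. Conclusion

This paper has shown that an $O(\sqrt l)$ bound on additional absolute loss is a strictly stronger property of a norm than an $O(1/\delta^2)$ mistake bound. Among norms with that mistake bound, the worst-case exponent of the extra logarithm is exactly 1 for regret and exactly 2 for toleranced loss.

These exponents are suprema, and the constant in the mistake bound grows as they are approached. It remains open whether a single norm attains them. The summands also have dimension exponential in $T$, and no attempt has been made to reduce the dimension or to make the classification algorithm efficient.

## Appendix A. Inequality for iterated norms

The arguments below are standard [1,12]. They are included to show that the constant does not depend on the depth of the iteration.

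**Lemma A.1.** *Let $F$ be a $p$-iterated seminorm, or a countable $\ell_2$ sum of such seminorms. For a uniform random sign $\sigma$,*

$$
\big(\mathbb E\,F(h+\sigma h')^p\big)^{2/p}\ge F(h)^2+(p-1)F(h')^2 .
$$

**Proof.** For the absolute value of a linear functional, this is the two-point inequality

$$
\Big(\frac{|a+b|^p+|a-b|^p}2\Big)^{2/p}\ge a^2+(p-1)b^2,
$$

valid for real $a,b$ and $1<p\le2$; see [1].

Suppose it holds for seminorms $F_i$, with any weights absorbed into them. Let $F=(\sum_iF_i^r)^{1/r}$, where $r\in\{p,2\}$. Then

$$
\begin{aligned}
\big(\mathbb EF(h+\sigma h')^p\big)^{2/p}
&\ge\Big(\sum_i\big(\mathbb EF_i(h+\sigma h')^p\big)^{r/p}\Big)^{2/r}\\
&\ge\Big(\sum_i\big(F_i(h)^2+(p-1)F_i(h')^2\big)^{r/2}\Big)^{2/r}\\
&\ge F(h)^2+(p-1)F(h')^2 .
\end{aligned}
$$

The first step is Minkowski's inequality with exponent $r/p\ge1$. The last is its reverse with exponent $r/2\le1$. □

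**Proof of Lemma 1.** By Lemma A.1 and Jensen's inequality, $F^2/2$ is $(p-1)$-strongly convex with respect to $F$. The space is reflexive, so the maximizers $h_i$ exist.

Adding the strong concavity inequalities at $h_i$ and $h_{i+1}$ gives

$$
(p-1)F(h_{i+1}-h_i)^2\le\eta\,g_i(h_{i+1}-h_i).
$$

Hence $g_i(h_{i+1}-h_i)\le\eta G^2/(p-1)$. Induction on $k$, using $h_1=0$ and the maximizing property, gives $\sum_ig_i(h-h_{i+1})\le F(h)^2/(2\eta)$. Adding these bounds proves the lemma. □
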